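# On the limits of dimension-proof sphericity testing in large panel data models

Claude

*Autonomous unpublished manuscript*

**Abstract.** John's test for sphericity of panel disturbances is called dimension-proof because its null limit does not depend on the ratio of the number of units $n$ to the number of periods $T$. That theory assumes serial independence. This paper determines what any test can achieve when variances may change over time and autocorrelations are only known to be absolutely summable. For $n\gtrsim T$, the minimax separation rate for John's measure of nonsphericity is
$$\frac1T\sqrt{\frac{n}{\log T}}+\frac{n}{T^2}.$$
Hence all fixed departures from sphericity can be detected consistently if and only if $n=o(T^2)$, and no test is dimension-proof. The rate is attained by replacing the square in John's statistic with a cosine. The resulting test uses within residuals, does not require normality, and allows any covariance spectrum. We also find the rate when the $q$th powers of the autocorrelations are summable, $1\le q<2$. Under covariance stationarity, by contrast, a different correction of John's statistic detects departures of order $1/T$ however large $n$ is.

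## 1 Introduction

We work with a panel regression with individual fixed effects,
$$y_{it}=x_{it}'\beta+\mu_i+\nu_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{1.1}$$
and a fixed number $k$ of exogenous regressors. The vector $\nu_t=(\nu_{1t},\dots,\nu_{nt})'$ has covariance $\sigma_t^2\Sigma$, and vectors at different dates may be dependent. The distance of $\Sigma$ from the multiples of the identity is measured by
$$u=u(\Sigma)=\frac{n\operatorname{tr}\Sigma^2}{(\operatorname{tr}\Sigma)^2}-1 .$$
We ask how small $\delta$ can be if a test is to separate
$$H_0:u=0\qquad\text{from}\qquad H_1:u\ge\delta .\tag{1.2}$$

The sample version of $u$ is due to John (1971). Its high-dimensional theory was developed by Ledoit and Wolf (2002) for normal data, by Wang and Yao (2013) for general populations, and by Li and Yao (2016) for $n/T\to\infty$. Baltagi, Feng and Kao (2011) carried the test over to the residuals of (1.1). Li (2022) removed their normality assumption, emphasized that the same null limit holds in large and ultra-large panels, and left open the panels with $n$ of order $T^2$ or more.

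All these papers take $\nu_1,\dots,\nu_T$ to be independent. Estimation theory for large panels assumes much less. It allows heteroskedasticity over time and only bounds sums of absolute autocovariances (Bai and Ng, 2002; Bai, 2003, 2009). We study whether a dimension-proof test exists under conditions of that kind, and make three contributions.

1. **We find the minimax rate, including its logarithmic factor.** Suppose that the $q$th powers of the autocorrelations are summable, where $1\le q<2$, and that $n\gtrsim T$. The smallest detectable $\delta$ has the order of
$$\rho=b^q(\log T)^{q/2-1}+b^2,\qquad b=\frac{\sqrt n}{T^{1/q}}.\tag{1.3}$$
For $q=1$, testing against fixed alternatives therefore breaks down at $n\asymp T^2$. This is so even for normal disturbances with $\beta$ and the $\mu_i$ known.

2. **We construct a test that attains the rate.** It allows non-normal, nonstationary and unit-specific dynamics. Its power guarantee covers every $\Sigma$, whatever the number and size of the spikes.

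3. **We show that stationarity removes the obstruction.** If the series are also covariance stationary and $q=1$, then $\delta\asymp1/T$ is detectable for all $n\gtrsim T$, without knowledge of the autocorrelations.

Section 2 reviews existing tests. Section 3 gives the assumptions, the new test and its size. Section 4 treats power and the lower bound, and Section 5 concludes. The proofs are in the Appendix.

## 2 John's test, tests under serial dependence

### 2.1 Serially independent disturbances

Let $\hat\nu_t$ be the vector of within residuals at date $t$, and let $\hat S=T^{-1}\sum_t\hat\nu_t\hat\nu_t'$. The residual-based John's (RJ) test uses $\hat U=u(\hat S)$. For i.i.d. disturbances with sample kurtosis $\hat\gamma_4$, Li (2022) obtains
$$T\hat U-n-(\hat\gamma_4+n/T-2)\xrightarrow{\mathcal D}N(0,4)$$
in a range of panels with $n=o(T^2)$. The scale of detectable $u$ is then $1/T$. For normal data with $n/T$ bounded, Cai and Ma (2013) showed that this scale is minimax for the related identity hypothesis.

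### 2.2 Serially dependent disturbances

Efron (2009) observed that row and column correlations in a data matrix leak into each other. Hoff (2016) proved that no nontrivial unbiased invariant test for row covariance exists when the column covariance is unrestricted.

Positive results restrict the nuisance covariance or the alternative. Baltagi, Kao and Peng (2016) and Wang, Liu, Feng and Ma (2023) adapt tests of cross-sectional dependence to serial correlation. Chen and Liu (2018) use sparsity in a matrix normal model and obtain the optimal rate for the largest single correlation. Hounyo, Kao and Kim (2026) treat a quadratic statistic for normal panels with $n\asymp T$ and a common stationary autocovariance. Their limit theory takes its spectral moments as known. To our knowledge, the minimax rate for (1.2) under unknown weak dependence has not been determined.

The following heuristic explains the difficulty. Put
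$$r_{st}=\sqrt n\,\frac{\hat\nu_s'\hat\nu_t}{\|\hat\nu_s\|\,\|\hat\nu_t\|},\qquad \langle f\rangle=\frac1{T(T-1)}\sum_{s\ne t}f_{st},$$
with $0/0=0$. If the norms $\|\hat\nu_t\|$ are equal, then $T\hat U-n=(T-1)\langle r^2\rangle-T$. This is the sign form of John's statistic (Zou et al., 2014). For a bounded spectrum, $r_{st}$ has variance close to $1+u$, and its mean is about $\sqrt n$ times the autocorrelation. We must therefore find a small excess variance among many variables with unknown, approximately sparse means.

For independent normal observations, such problems are handled with the empirical characteristic function (Jin and Cai, 2007; Carpentier and Verzelen, 2019; Comminges et al., 2021; Kotekal and Gao, 2024). We borrow that device. We also borrow moment matching for lower bounds (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). The sequence-model theorems do not apply here, since the $r_{st}$ are dependent and non-normal.

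## 3 Extension of the RJ test

Fix $q\in[1,2)$ and $K\ge2$. Throughout, $T\to\infty$ and $n\ge T/K$, with no upper bound on $n$.

**Assumption 1.** The regressors are nonrandom, or are independent of the disturbances and conditioned on. They are otherwise arbitrary, as are $\beta$ and the $\mu_i$.

**Assumption 2.** We have $\nu_t=\sigma_t\Gamma z_t$, where $\Gamma\neq0$ is $n\times n$, $\Sigma=\Gamma\Gamma'$ and $K^{-1}\le\sigma_t\le K$. The series $z_{i\cdot}=(z_{i1},\dots,z_{iT})$ are independent across $i$, with $Ez_{it}=0$ and $Ez_{it}^2=1$. Each satisfies the Poincaré inequality
$$\operatorname{var}f(z_{i\cdot})\le K\,E\|\nabla f(z_{i\cdot})\|^2\qquad\text{for all }f\in C^1(\mathbb R^T).$$

**Assumption 3.** With $\tau_{st}=\max_i|Ez_{is}z_{it}|$, for all $i$ and $s$,
$$\sum_{t\ne s}\tau_{st}^q\le K,\qquad \sum_{t\ne s}|\operatorname{cov}(z_{is}^2,z_{it}^2)|\le K .$$

For example, these conditions cover standardized linear processes with independent log-concave innovations. The coefficients may vary with $i$ and $t$ under a summable envelope. The Poincaré inequality implies exponential tails, so it is stronger than the moment conditions in Li (2022). The symbols $O_p$ and $o_p$ are uniform over all models satisfying Assumptions 1–3 and over $n\ge T/K$.

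Define
$$D(\omega)=1-e^{\omega^2/2}\langle\cos\omega r\rangle .$$
As $\omega\to0$, $2D(\omega)/\omega^2\to\langle r^2\rangle-1$, so John's statistic corresponds to frequency zero. Let $\Omega=\frac12\sqrt{\log T}$, and let $\mathcal G$ consist of those numbers $\Omega,\Omega/2,\Omega/4,\dots$ that are at least $1/\Omega$. Given a constant $L$, the *cosine John's (CosJ) test* rejects $H_0$ if either

- (R1) $\langle|r|\rangle>L(1+b)$, or
- (R2) $b\le1$ and $D(\omega)>L(\omega b)^q$ for some $\omega\in\mathcal G$.

**Theorem 3.1.** *For each $\alpha\in(0,1)$ there are $L$ and $T_0$, depending only on $\alpha,q,K,k$, such that for $T\ge T_0$ the CosJ test rejects with probability at most $\alpha$ under every null model satisfying Assumptions 1–3.*

This follows from parts (a) of the next two propositions. Parts (b) will give the power.

**Proposition 3.1.** *There are $C_0,c_0>0$, depending only on $q,K$, with the following property. Fix $u_0$, and suppose that Assumptions 1–3 hold with $b\le1$ and $u\le u_0$. Then there is a random variable $\mathcal R=O_p(T^{-1/20}(b^q+u))$ such that, for all $\omega\in\mathcal G$:*

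*(a) if $u=0$, then $D(\omega)\le C_0(\omega b)^q+\mathcal R$;*

*(b) if $\omega^2u\le c_0$, then $D(\omega)\ge\omega^2u/4-\mathcal R$.*

**Proposition 3.2.** *Under Assumptions 1–3:*

*(a) if $u=0$, then $\langle|r|\rangle=O_p(1+b)$;*

*(b) if $u\ge1$, then $\sqrt u/\langle|r|\rangle=O_p(1)$.*

The signal in Proposition 3.1 grows like $\omega^2$, while the effect of serial dependence grows at most like $\omega^q$. This is why high frequencies help.

## 4 Asymptotic power

### 4.1 Power of the CosJ test

**Theorem 4.1.** *Take $\alpha$ and $L$ as in Theorem 3.1. There are $C$ and $T_1$, depending only on $\alpha,q,K,k$, such that for $T\ge T_1$ the CosJ test rejects with probability at least $1-\alpha$ under every model satisfying Assumptions 1–3 with $u\ge C\rho$.*

No bound on $\|\Sigma\|$ is imposed. The theorem thus includes the spectra of weak, intermediate and strong factors, in fixed or divergent number, as well as cross-sectional heteroskedasticity.

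### 4.2 A lower bound for all tests

Let $\mathrm{Err}(\delta)$ be the infimum, over all tests, of the largest type I error plus the largest type II error in (1.2) under Assumptions 1–3.

**Theorem 4.2.** *There is $c>0$, depending only on $q$, such that $\mathrm{Err}(c\rho)\to1$. This remains true if the disturbances are jointly normal and directly observed.*

Theorems 3.1, 4.1 and 4.2 identify $\rho$ as the minimax rate. Since $\rho\to0$ exactly when $b\to0$, they also give the following.

**Corollary 4.1.** *$\mathrm{Err}(\delta)\to0$ for every fixed $\delta>0$ if and only if $n=o(T^{2/q})$.*

There is a loss even in proportional panels. For $q=1$ and $n\asymp T$, the rate is $(T\log T)^{-1/2}$ in place of $T^{-1}$.

Theorem 4.2 rests on one construction for each term of $\rho$. Write $V=(\nu_1,\dots,\nu_T)$.

**Proposition 4.1.** *Suppose that $u>0$, $n/T\to\infty$ and $uT/n\to0$. There are random positive definite matrices $\Sigma$ and $B$, of orders $n$ and $T$, for which the following two mixture laws of $V$ coincide:*

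*(i) given $\Sigma$, the columns are i.i.d. $N(0,\Sigma)$;*

*(ii) given $B$, the rows are i.i.d. $N(0,B)$.*

*Here $u(\Sigma)=u$. For an absolute constant $C_1$, $\|B-I\|\le C_1\sqrt{uT/n}$ with probability tending to one.*

**Proposition 4.2.** *There is $c=c(q)>0$ with the following property. If $b^2<1/\log T$, there are two priors on normal laws of $V$ whose mixtures have total variation distance $o(1)$. With probability tending to one, both priors satisfy Assumptions 2–3, the first has $u=0$, and the second has $u\ge c\,b^q(\log T)^{q/2-1}$.*

**Remark 4.1.** Fast decay of the autocorrelations does not restore the dimension-proof property. Take $u=1$ in Proposition 4.1, whose proof then uses $\lfloor n/6\rfloor$ weak factors. Given any positive sequence $(\gamma_h)$, the null models in (ii) satisfy $\tau_{st}\le\gamma_{|s-t|}$ for $s\neq t$ with probability tending to one, provided $n$ grows fast enough. For $\gamma_h=h^{-p}$ with $p>0$, it suffices that $n/T^{2p+1}\to\infty$.

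### 4.3 Stationary disturbances

Under stationarity, the effect of serial correlation can be removed by regression. Regress the numbers $\hat\nu_s'\hat\nu_t$, $s\ne t$, by least squares on the arrays of the form $c_{|s-t|}+a_s+a_t$. Call the residuals $\hat e_{st}$, and put
$$J=\frac{n\langle\hat e^2\rangle}{\big(T^{-1}\sum_t\|\hat\nu_t\|^2\big)^2}-1 .$$

**Theorem 4.3.** *Suppose that Assumptions 1–3 hold with $q=1$ and $\sigma_t\equiv1$, and that $Ez_{is}z_{it}$ depends only on $i$ and $|s-t|$. Then*
$$J-u=O_p\Big(T^{-1}+\sqrt{u(1+u)/T}\Big).$$
*Consequently, for each $\alpha$ there are $L$ and $C$ such that, for large $T$ and all $n\ge T/K$, the test $TJ>L$ has size at most $\alpha$ and power at least $1-\alpha$ whenever $u\ge C/T$.*

## 5 Conclusion

Under weak serial dependence, adding units to a panel of given length makes sphericity harder to test. The exact rate is (1.3), and the CosJ test attains it. With absolutely summable autocorrelations, consistent testing against all fixed departures ends at $n\asymp T^2$. Covariance stationarity restores the rate $1/T$ for all $n\gtrsim T$.

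The null models in the lower bound are nonstationary, with variances $\sigma_t^2=1+o(1)$. The bound therefore says nothing against John's test when the disturbances are known to be i.i.d. Our tests are conservative, and their critical values depend on $q$ and $K$. We have not determined the sharp constant in (1.3) or the rate for $n=o(T)$.

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70.

Baltagi, B., Feng, Q. and Kao, C. (2011). Testing for sphericity in a fixed effects panel data model. *Econom. J.* 14.

Baltagi, B., Kao, C. and Peng, B. (2016). Testing cross-sectional correlation in large panel data models with serial correlation. *Econometrics* 4.

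Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Cai, T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47.

Chen, X. and Liu, W. (2018). Testing independence with high-dimensional correlated samples. *Ann. Statist.* 46.

Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* 49.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I.

Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Stat.* 3.

Hoff, P. (2016). Limitations on detecting row covariance in the presence of column covariance. *J. Multivariate Anal.* 152.

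Hounyo, U., Kao, C. and Kim, M. S. (2026). A high-dimensional LM test for cross-sectional independence with serially correlated data. arXiv:2611.02308.

Jin, J. and Cai, T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.* 102.

John, S. (1971). Some optimal multivariate tests. *Biometrika* 58.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Ledoit, O. and Wolf, M. (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. *Ann. Statist.* 30.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* AMS.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, Zeng and Yao, J. (2016). Testing the sphericity of a covariance matrix when the dimension is much larger than the sample size. *Electron. J. Stat.* 10.

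Li, Zhaoyuan (2022). On John's test for sphericity in large panel data models. arXiv preprint.

Rivlin, T. (1990). *Chebyshev Polynomials*, 2nd ed. Wiley.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wang, H., Liu, B., Feng, L. and Ma, Y. (2023). Fisher's combined probability test for cross-sectional independence in panel data models with serial correlation. arXiv:2309.08543.

Wang, Q. and Yao, J. (2013). On the sphericity test with large-dimensional observations. *Electron. J. Stat.* 7.

Zou, C., Peng, L., Feng, L. and Wang, Z. (2014). Multivariate sign-based high-dimensional tests for sphericity. *Biometrika* 101.

## Appendix A. Preliminary estimates

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm with any fixed $p\geq 2$. Constants hidden in $\lesssim$ depend only on $q,K,k,p$.

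The statistics are scale invariant, so assume $\operatorname{tr}\Sigma=n$. Put $A=\Gamma'\Gamma=I+\Delta$. Then
$$\operatorname{tr}\Delta=0,\quad\|\Delta\|_F^2=nu,\quad\|A\|\le1+\sqrt{nu},\quad\|A^2\|_F\lesssim\sqrt n+nu .$$
Put $a=T^{-1/q}\in[T^{-1},T^{-1/2}]$. Since $b^q\gtrsim T^{q/2-1}\ge T^{-1/2}$ and $1/q+q/2\ge\sqrt2$, we have $a\lesssim T^{-2/5}b^q$. Therefore
$$a+\sqrt{ua}+T^{-3/4}\lesssim T^{-1/5}(b^q+u).\tag{A.1}$$

The demeaned disturbances are $\tilde\nu_t=\sigma_t\Gamma w_t$, where
$$w_t=z_t-\zeta/\sigma_t,\qquad\zeta=T^{-1}\textstyle\sum_s\sigma_sz_s .$$
The series $w_{i\cdot}$ are independent and centered. Each is the image of $z_{i\cdot}$ under a linear map of norm at most $K^2$.

The Poincaré inequality passes to product measures with the same constant, and it bounds all centered moments of Lipschitz functions (Ledoux, 2001). Thus the whole array $(w_{it})$ satisfies it with constant $K^5$, and $\|w_{it}\|_p\lesssim1$, $\|\zeta_i\|_p\lesssim T^{-1/2}$.

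It also shows that the vectors $(w_{it})_t$, $(w_{it}^2)_t$ and $(z_{it}^2)_t$ have covariance matrices of bounded norm. For any such vector $\chi$ and any random variable $F$, Cauchy–Schwarz gives
$$\textstyle\sum_t\operatorname{cov}(F,\chi_t)^2\lesssim\operatorname{var}F.\tag{A.2}$$

**Lemma A.1.** *Put $g_{st}=\tau_{st}+a$ and $v_i=v_{i,st}=\operatorname{var}(w_{is}w_{it})$.*

*(a) $|Ew_{it}^2-1|\lesssim a$, $\ |Ew_{is}w_{it}|\lesssim g_{st}$, $\ \sum_tg_{st}\lesssim Ta$, and $\langle g^q\rangle\lesssim1/T$.*

*(b) $\langle|v_i-1|\rangle\lesssim a$ and $\langle(Ew_{is}^2w_{it})^2\rangle\lesssim a$.*

*(c) For every symmetric matrix $B$ and all $s,t$, including $s=t$,*
$$\|w_s'Bw_t-Ew_s'Bw_t\|_p\lesssim\|B\|_F .$$
*Moreover $\langle\operatorname{var}(w_s'Bw_t)\rangle=(1+O(a))\|B\|_F^2$.*

*Proof.* (a) Hölder's inequality gives $T^{-1}\sum_t\tau_{st}\lesssim a$. Hence $|Ez_{it}\zeta_i|\lesssim a$, and also $E\zeta_i^2\lesssim a$. The claims follow.

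(b) The second bound is (A.2). For the first, part (a) gives $v_i-1=\operatorname{cov}(w_{is}^2,w_{it}^2)+O(g_{st})$. This covariance equals
$$\operatorname{cov}(z_{is}^2,z_{it}^2)+\operatorname{cov}(w_{is}^2-z_{is}^2,z_{it}^2)+\operatorname{cov}(w_{is}^2,w_{it}^2-z_{it}^2).$$
Each term has average absolute value $O(1/T)$, by Assumption 3, (A.2) and $\|w_{it}^2-z_{it}^2\|_2\lesssim T^{-1/2}$.

(c) Write $x_j=w_{js}$ and $y_j=w_{jt}$. Revealing the units in order gives the martingale differences
$$B_{jj}(x_jy_j-Ex_jy_j)+x_j\sum_{l<j}B_{jl}y_l+y_j\sum_{l<j}B_{jl}x_l .$$
Burkholder's inequality gives $\|\sum m_j\|_p^2\lesssim\sum\|m_j\|_p^2$ for martingale differences $m_j$. Applying it to the outer and the inner sums proves the first claim. The variance equals
$$\sum_jB_{jj}^2v_j+\sum_{j\ne l}B_{jl}^2\,(Ex_j^2\,Ey_l^2+Ex_jy_j\,Ex_ly_l).$$
The second claim now follows from (a) and (b). ∎

Define
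$$G_{st}=w_s'Aw_t/\sqrt n,\qquad\theta_{st}=EG_{st},\qquad N_t=w_t'Aw_t/n .$$
Let $X_{st}$ and $Y_{st}$ be the centered versions of $w_s'w_t/\sqrt n$ and $w_s'\Delta w_t/\sqrt n$, so that $G=\theta+X+Y$. The diagonal of $A$ is nonnegative with sum $n$, so Lemma A.1 gives
$$\begin{gathered}|\theta_{st}|\lesssim\sqrt n\,g_{st},\qquad\langle|\theta|^q\rangle\lesssim b^q,\qquad\|X_{st}\|_p\lesssim1,\qquad\|Y_{st}\|_p\lesssim\sqrt u,\\ \|N_t-1\|_p\lesssim a+\sqrt{(1+u)/n}.\end{gathered}\tag{A.3}$$

**Lemma A.2.** *For any random coefficients with $|H_{st}|\le1$,*
$$\frac1{nT^4}\sum_sE\Big\|\sum_{t\ne s}H_{st}Aw_t\Big\|^2\lesssim T^{-3/2}+\frac uT .$$

*Proof.* The left side is at most $n^{-1}T^{-3}\sum_{t,l}E|w_t'A^2w_l|$. By Lemma A.1, each summand is $\lesssim n(1+u)g_{tl}+\sqrt n+nu$. Now use $\sum_lg_{tl}\lesssim Ta$ and $a+n^{-1/2}\lesssim T^{-1/2}$. ∎

The residual versions of $G$ and $N$ are $\hat G_{st}=\hat\nu_s'\hat\nu_t/(\sqrt n\sigma_s\sigma_t)$ and $\hat N_t=\|\hat\nu_t\|^2/(n\sigma_t^2)$. Fix a smooth bounded function $\ell$, with bounded derivative, that equals $x^{-1/2}$ for $x\ge1/2$. Put $r^*_{st}=G_{st}\ell(N_s)\ell(N_t)$.

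**Lemma A.3.** *Both $\langle(\hat G-G)^2\rangle^{1/2}$ and $\max_t|\hat N_t-N_t|$ are $O_p(T^{-1}+\sqrt{u/T})$. If $u$ is bounded, then*
$$\langle|r-r^*|\rangle=O_p\big((1+b)(T^{-1}+\sqrt{u/T})\big).$$

*Proof.* Let $\tilde V$ and $\hat V$ have columns $\tilde\nu_t$ and $\hat\nu_t$. Least squares gives $\hat V=\tilde V-M$ with $M=\sum_lc_l\Phi_l$. Here the $\Phi_l$ are at most $k$ nonrandom matrices, orthonormal in the Frobenius inner product, and $c_l=\operatorname{tr}\Phi_l'\tilde V$.

The covariance of $\operatorname{vec}\tilde V$ has norm $\lesssim\|A\|$. Hence $Ec_l^2\lesssim\|A\|$, and $E(\tilde\nu_s'\phi)^2\lesssim\|A\|\|\phi\|^2$ for each column $\phi$ of $\Phi_l$. It follows that
$$\hat V'\hat V-\tilde V'\tilde V=M'M-M'\tilde V-\tilde V'M$$
has Frobenius norm $O_p(\sqrt T\|A\|)$, and that its diagonal has Euclidean norm $O_p(\|A\|)$. This proves the first two bounds.

For bounded $u$, (A.3) with $p=4$ and a union bound give $\max_t|N_t-1|=o_p(1)$. So, with probability tending to one, $r_{st}=\hat G_{st}\ell(\hat N_s)\ell(\hat N_t)$ for all $s,t$. On that event,
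$$\langle|r-r^*|\rangle\lesssim\langle|\hat G-G|\rangle+\langle|G|\rangle\max_t|\hat N_t-N_t| .$$
Finally, $E\langle|G|\rangle\lesssim1+b$ by (A.3). ∎

We also use the inequality
$$|Ee^{\mathrm iZ}|\le1-\tfrac12\operatorname{var}Z+E(Z-EZ)^4.\tag{A.4}$$
To see it, write $|Ee^{\mathrm iZ}|^2=E\cos(Z-Z^*)$ for an independent copy $Z^*$. Then apply $\cos x\le1-x^2/2+x^4/24$ and $\sqrt{1+x}\le1+x/2$.

## Appendix B. Proof of Theorem 3.1

### Proof of Proposition 3.1

In Steps 1–3, constants may also depend on $u_0$. Fix $0<\omega\le\Omega$, and take $T$ so large that $\Omega\ge1$.

*Step 1: concentration.* The gradient of $\langle\cos\omega r^*\rangle$ with respect to $w_s$ is
$$-\frac{2\omega}{T(T-1)}\sum_{t\ne s}\sin(\omega r^*_{st})\,\ell(N_t)\Big[\ell(N_s)\frac{Aw_t}{\sqrt n}+2G_{st}\ell'(N_s)\frac{Aw_s}n\Big].$$
Lemma A.2 handles the first term in the bracket. For the second, $\sum_{t\neq s}\|G_{st}\|_4\lesssim T(1+b)\lesssim T$, and $\|Aw_s\|$ has $L^4$ norm $O(\sqrt n)$. So the second term contributes $L^2$ norm $O(\omega/(T\sqrt n))$ for each $s$. The Poincaré inequality gives
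$$\big(\operatorname{var}\langle\cos\omega r^*\rangle\big)^{1/2}\lesssim\Omega\big(T^{-3/4}+\sqrt{u/T}\big).\tag{B.1}$$

*Step 2: removing the normalization.* Fix $s\ne t$ and drop these subscripts. Write $x_j=w_{js}$ and $y_j=w_{jt}$, and let $Q$ be the centered version of $(2\sqrt n)^{-1}\sum_j(x_j^2+y_j^2)$.

Since $b\le1$, we have $a\le n^{-1/2}$. Use $\ell(x)=1-(x-1)/2+O((x-1)^2)$ and Lemma A.1(c). In every $L^p$,
$$\ell(N_s)\ell(N_t)-1=-Q/\sqrt n+O(a+\sqrt{u/n})=O(n^{-1/2}).$$
Multiply the first expression by $X$ and the second by $\theta+Y$. This gives
$$r^*=G-XQ/\sqrt n+O(g+\sqrt{u/n}).$$
Expand the cosine at $\omega G$. In the first-order term, replace $\sin\omega G$ by $\sin\omega X$, which changes it by at most $\omega(|\theta|+|Y|)$. Since $1/n\lesssim g$,
$$E\cos\omega r^*=E\cos\omega G+\frac\omega{\sqrt n}E[XQ\sin\omega X]+O\big(\Omega^2(g+\sqrt{u/n})\big).$$

The function $(x,y)\mapsto xy\sin\omega x$ is odd, so it has mean zero under every centered normal law. Its third derivatives are $O(\Omega^3(1+x^2+y^2))$. The pair $(X,Q)$ is a sum of $n$ independent centered vectors with $L^p$ norms $O(n^{-1/2})$. Replace these one at a time by normal vectors with the same covariance, as in Lindeberg's method. This gives $E[XQ\sin\omega X]=O(\Omega^3/\sqrt n)$. Hence
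$$\langle|E\cos\omega r^*-E\cos\omega G|\rangle\lesssim\Omega^4(a+\sqrt{ua}).\tag{B.2}$$

*Step 3: factoring the characteristic function.* We derive a differential equation, in the manner of Stein and Tikhomirov, for
$$\varphi(\lambda)=Ee^{\mathrm i\lambda X+\mathrm i\omega Y},\qquad 0\le\lambda\le\omega.$$
Write $X=\sum_j\xi_j$ with $\xi_j=(x_jy_j-Ex_jy_j)/\sqrt n$, and put $\kappa=\sum_jE\xi_j^3=O(n^{-1/2})$. The terms of $Y$ that involve unit $j$ add up to
$$\eta_j=\Delta_{jj}\xi_j+x_jp_j+y_j\bar p_j,\qquad p_j=\frac1{\sqrt n}\sum_{l\ne j}\Delta_{jl}y_l,\quad\bar p_j=\frac1{\sqrt n}\sum_{l\ne j}\Delta_{jl}x_l .$$
Let $d_j^2=n^{-1}\sum_l\Delta_{jl}^2$. Then $\sum_jd_j^2=u$ and $|\Delta_{jj}|\le\sqrt n\,d_j$. The variables $\eta_j,p_j,\bar p_j$ have $L^p$ norms $O(d_j)$.

The variable $F_j=\exp\{\mathrm i\lambda(X-\xi_j)+\mathrm i\omega(Y-\eta_j)\}$ does not involve unit $j$. Given the other units, $\xi_j$ and $\eta_j$ have mean zero. Thus
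$$|EF_j-\varphi(\lambda)|\lesssim\Omega^2(n^{-1}+d_j^2).\tag{B.3}$$
We have $\varphi'(\lambda)=\mathrm i\sum_jE[\xi_je^{\mathrm i\lambda\xi_j+\mathrm i\omega\eta_j}F_j]$ and
$$e^{\mathrm i\lambda\xi_j+\mathrm i\omega\eta_j}=e^{\mathrm i\lambda\xi_j}+\mathrm i\omega\eta_j+O\big(\Omega^2(|\xi_j\eta_j|+\eta_j^2)\big).$$
Using $\sum_jd_j\le\sqrt{nu}$, we obtain
$$\varphi'(\lambda)=\mathrm i\sum_jE[\xi_je^{\mathrm i\lambda\xi_j}]\,EF_j-\omega\sum_jE[\xi_j\eta_jF_j]+O(\Omega^2\sqrt{u/n}).\tag{B.4}$$

In the first sum, $\mathrm iE[\xi_je^{\mathrm i\lambda\xi_j}]$ is $O(\Omega/n)$ and equals $-\lambda v_j/n-\mathrm i\lambda^2E\xi_j^3/2+O(\Omega^3/n^2)$. By (B.3), the first term of (B.4) is therefore
$$-(\lambda+\mathrm i\kappa\lambda^2/2)\varphi(\lambda)+O\Big(\frac\Omega n\sum_j|v_j-1|+\frac{\Omega^3}n\Big).$$
In the second sum,
$$E[\xi_j\eta_jF_j]=\frac{\Delta_{jj}v_jEF_j}n+\frac{Ex_j^2y_j\;Ep_jF_j+Ex_jy_j^2\;E\bar p_jF_j}{\sqrt n}.$$
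Because $\operatorname{tr}\Delta=0$, replacing $v_jEF_j$ by $v_jEF_j-\varphi(\lambda)$ leaves the sum over $j$ unchanged. By (B.3) and Cauchy–Schwarz, that sum is $O(\sqrt u\,\epsilon+\Omega^2\sqrt{u/n})$, where
$$\epsilon^2=n^{-1}\sum_j\big\{(v_j-1)^2+(Ex_j^2y_j)^2+(Ex_jy_j^2)^2\big\}.$$
Lemma A.1(b) gives $\langle\epsilon^2\rangle\lesssim a$.

Thus $\varphi'=-(\lambda+\mathrm i\kappa\lambda^2/2)\varphi$, up to an error whose supremum over $\lambda$ has average $O(\Omega^3(a+\sqrt{ua}))$ over $s\ne t$. The integrating factor has increasing modulus $e^{\lambda^2/2}$, so integration gives
$$\big\langle\big|Ee^{\mathrm i\omega G}-e^{-\omega^2/2}e^{\mathrm i(\omega\theta-\kappa\omega^3/6)}Ee^{\mathrm i\omega Y}\big|\big\rangle\lesssim\Omega^4(a+\sqrt{ua}).\tag{B.5}$$

*Step 4: conclusion.* Combine Lemma A.3, (B.1), (B.2), (B.5) and (A.1). The grid has $O(\Omega)$ points, $e^{\omega^2/2}\le T^{1/8}$, and $\Omega^5T^{1/8-1/5}=O(T^{-1/20})$. Hence, simultaneously for $\omega\in\mathcal G$,
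$$D(\omega)=1-\operatorname{Re}\big\langle e^{\mathrm i(\omega\theta-\kappa\omega^3/6)}Ee^{\mathrm i\omega Y}\big\rangle+O_p\big(T^{-1/20}(b^q+u)\big).$$

If $u=0$, then $Y=0$. Part (a) follows from $1-\cos(x+y)\le2|x|^q+y^2$, from (A.3), and from $\Omega^6/n\lesssim T^{-1/20}b^q$.

For part (b), (A.4) and Lemma A.1(c) give
$$\langle|Ee^{\mathrm i\omega Y}|\rangle\le1-\tfrac12(1+O(a))\omega^2u+O(\omega^4u^2),$$
with constants free of $u_0$. For large $T$ this is at most $1-\omega^2u/4$ if $\omega^2u\le c_0$ and $c_0$ is small. ∎

### Proof of Proposition 3.2

Part (a) follows from Lemma A.3, since $E\langle|r^*|\rangle\lesssim E\langle|G|\rangle\lesssim1+b$.

For (b), let $H=G/\sqrt{1+u}$, and note that $\|A\|_F^2=n(1+u)$. By (A.4) and Lemma A.1(c), a small constant $\lambda>0$ satisfies $E\langle1-\cos\lambda H\rangle\ge\lambda^2/4$ for large $T$. By Lemma A.2 and the Poincaré inequality, this average has variance $O(1/T)$.

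Since $1-\cos x\le2|x|^{1/2}$, we get $\langle|G|^{1/2}\rangle\gtrsim u^{1/4}$ with probability tending to one. The same holds for $\hat G$, because $\langle|\hat G-G|\rangle=o_p(\sqrt u)$ by Lemma A.3. Now $|\hat G_{st}|=|r_{st}|(\hat N_s\hat N_t)^{1/2}$, so Cauchy–Schwarz gives
$$\langle|\hat G|^{1/2}\rangle^2\le\langle|r|\rangle\,T^{-1}\textstyle\sum_t\hat N_t .$$
The last factor is $O_p(1)$, since $\|\hat V\|_F\le\|V\|_F$ and $E\|V\|_F^2\lesssim nT$. ∎

### Proof of Theorem 3.1

By Proposition 3.2(a), choose $L>C_0$ so that (R1) has null probability at most $\alpha/2$ for large $T$. Every grid point is at least $1/\Omega$, so under the null $\mathcal R=o_p(\min_{\mathcal G}(\omega b)^q)$. By Proposition 3.1(a), the null probability of (R2) tends to zero. ∎

## Appendix C. Proof of Theorem 4.1

By Proposition 3.2(b), there is $C_2\ge1$ such that (R1) has probability at least $1-\alpha$ whenever $u\ge C_2(1+b)^2$. Take $C\ge4C_2$. The remaining case is $C\rho\le u<C_2(1+b)^2$, which forces $b<1$ and $u\le u_0:=4C_2$.

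Let $\omega$ be the largest grid point with $\omega^2u\le c_0$. It exists for large $T$, and $\omega\ge\frac12\min(\Omega,\sqrt{c_0/u})$. Using both terms of $\rho$,
$$u\,\omega^{2-q}\gtrsim\min\big(u\,\Omega^{2-q},\,u^{q/2}\big)\gtrsim\sqrt C\,b^q .$$
For large $C$ we therefore have $\omega^2u\ge16L(\omega b)^q$. Together with $\omega\ge1/\Omega$, this gives $\mathcal R=o_p(\omega^2u)$. By Proposition 3.1(b), with probability tending to one,
$$D(\omega)\ge\omega^2u/8>L(\omega b)^q,$$
so (R2) holds. ∎

## Appendix D. Proof of Theorem 4.2

The notation in this appendix is independent of Appendices A–C. The letters $Z,\bar Z$ denote independent $n\times T$ matrices of standard normal variables, independent of everything else.

The first lemma converts cross-sectional covariance into serial covariance. Averaging over rotations is also the device used by Hoff (2016) for invariant tests.

**Lemma D.1.** *Let $S$ be a random positive definite matrix of order $\max(n,T)$ whose law is invariant under orthogonal conjugation. Write $S_m$ for its leading $m\times m$ block. Then $S_n^{1/2}Z$ and $ZS_T^{1/2}$ have the same law.*

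*Proof.* At an $n\times T$ matrix $H$, the two characteristic functions are $E\exp(-\frac12\operatorname{tr}S_nHH')$ and $E\exp(-\frac12\operatorname{tr}S_TH'H)$. After padding with zeros, $HH'$ and $H'H$ are orthogonally similar. ∎

### Proof of Proposition 4.1

Let $m=\lfloor n/(2+4u)\rfloor$, so that $m/T\to\infty$. Put $h^2=u/(n/m-1)$. Then $h\le1/2$ and $h^2\le2um/n$. Let $P$ be a uniformly distributed projection of rank $m$ in $\mathbb R^n$, and set
$$\Sigma=I+h\Big(\frac nmP-I\Big).$$
This matrix is positive definite, with $\operatorname{tr}\Sigma=n$ and $u(\Sigma)=u$. Lemma D.1 gives the equality of the mixtures, with $B$ the leading $T\times T$ block of $\Sigma$.

The corresponding block $P_T$ has the law of $(Z'Z)^{-1/2}Z_1'Z_1(Z'Z)^{-1/2}$, where $Z_1$ consists of the first $m$ rows of $Z$. The singular values of an $m\times T$ standard normal matrix lie within $2\sqrt T$ of $\sqrt m$ with probability at least $1-2e^{-T/2}$ (Davidson and Szarek, 2001). Apply this to $Z_1$ and to $Z$. With probability tending to one,
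$$\|B-I\|=h\|(n/m)P_T-I\|\lesssim h\sqrt{T/m}\le\sqrt{2uT/n}.\qquad∎$$

### Proof of Proposition 4.2

We first show that a small normal component can be hidden by sparse perturbations.

**Lemma D.2.** *Let $d\geq 1$ be an integer, $R>0$, $\omega=d/R$ and $0<v\omega^2\le2/9$. There are symmetric laws $\pi_0,\pi_1$ such that:*

*(a) $\pi_0$ and $\pi_1*N(0,v)$ have the same moments up to order $d$;*

*(b) $\int_{x\ne0}(1+\omega^2x^2)\,d\pi_j\le54v\omega^2$ for $j=0,1$;*

*(c) $\pi_1$ is supported on $[-R,R]$, and $\pi_0$ is a mixture of $\delta_0$ and laws $N(x,v)$ with $|x|\le R$.*

*Proof.* By scaling, take $R=1$ and $\omega=d$. Let $\xi$ be standard normal. On real polynomials of degree at most $d$, define the real linear functional
$$\Lambda p=p(0)-Ep(\mathrm i\sqrt v\,\xi).$$
We claim that $|\Lambda p|\le27vd^2$ whenever $|p(x)|\le1+d^2x^2$ on $[-1,1]$. Since $\Lambda$ vanishes on odd polynomials, we may take $p$ even.

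V. Markov's coefficient bound (see Rivlin, 1990) implies that a polynomial $f$ of degree at most $N$, bounded by one on $[-1,1]$, has $|f^{(j)}(0)|\le N^j$. For even $f$ and real $y$ it follows that
$$|f(\mathrm iy)-f(0)|\le\cosh(Ny)-1 .$$

Let $m\in\{d,d+1\}$ be odd, and put $\psi(x)=\{\mathcal T_m(x)/(mx)\}^2$, where $\mathcal T_m(x)=\pm\sin(m\arcsin x)$ is the Chebyshev polynomial. Then $\psi$ is even, has degree at most $2d$, and satisfies
$$\psi(0)=1,\qquad 0\le\psi(x)\le\min\{1,(dx)^{-2}\}\ \text{ on }[-1,1],\qquad\psi(\mathrm iy)\ge1 .$$
So $p\psi$ has degree at most $3d$ and is bounded by $2$ on $[-1,1]$. Therefore
$$|p(\mathrm iy)-p(0)|\le|(p\psi)(\mathrm iy)-p(0)|+|\psi(\mathrm iy)-1|\le3\{\cosh(3dy)-1\}.$$
Taking expectations gives $|\Lambda p|\le3(e^{9vd^2/2}-1)\le27vd^2$, as claimed.

By the Hahn–Banach and Riesz theorems, $\Lambda p=\int p\,d\mu$ for a signed measure $\mu=\mu_+-\mu_-$ on $[-1,1]$ with
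$$\int(1+d^2x^2)\,d|\mu|\le27vd^2 .$$
We may symmetrize $\mu$. As $\Lambda1=0$, the measures $\mu_\pm$ have a common mass $\lambda$. Set
$$\pi_0=\frac{\delta_0+\mu_+*N(0,v)}{1+\lambda},\qquad\pi_1=\frac{\delta_0+\mu_-}{1+\lambda}.$$
Parts (b) and (c) are immediate.

For (a), let $f$ have degree at most $d$ and put $p(x)=Ef(x+\sqrt v\xi)$. If $\xi'$ is an independent copy of $\xi$, then $E(\xi+\mathrm i\xi')^j=0$ for $j\ge1$. Hence $\Lambda p=p(0)-f(0)$, that is,
$$p(0)+\int p\,d\mu_-=f(0)+\int p\,d\mu_+ .$$
Dividing by $1+\lambda$ gives (a). ∎

*Step 1: parameters.* Put
$$d=\lceil\log T\rceil,\quad R=\tfrac12e^{-12}\sqrt d,\quad\omega=d/R,\quad v=c_1b^q\omega^{q-2}.$$
Since $b^2<1/\log T$, the product $b\omega$ is bounded by an absolute constant. Fix $c_1\le1/108$ so small that $v\omega^2\le2/9$. Then $v\to0$ and $v\asymp b^q(\log T)^{q/2-1}$. Take $\pi_0,\pi_1$ from Lemma D.2.

Each of the four laws $\pi_0$, $\pi_1$, $\pi_1*N(0,v)$ and $N(0,2v)$ is symmetric and has variance at most $55v$. Each gives $\{|x|>2R\}$ probability at most $2e^{-R^2/(4v)}\le2e^{-d^2}$.

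Let $\Theta$ be a symmetric $T\times T$ matrix with independent entries on and above the diagonal, each either zero or drawn from one of these laws. We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $T\times T$ matrices with $\|M_j\|\le B_0$ and $\|\sum EM_j^2\|\le\varsigma^2$, it states that
$$P\big(\|\textstyle\sum M_j\|>x\big)\le2T\exp\{-x^2/(2\varsigma^2+2B_0x/3)\}.$$
Truncate the entries of $\Theta$ at $2R$, and take $B_0=2R$ and $\varsigma^2=55vT\le n^{q/2}$. Since $q<2$ and $n\ge T/K$, for large $T$
$$P\big(\|\Theta\|>\sqrt n/\log T\big)\le T^{-4}.\tag{D.1}$$

Suppose that the off-diagonal entries have law $\pi_0$ or $\pi_1$. Then Lemma D.2(b) gives
$$E\sum_{t\ne s}|\Theta_{st}|^q\le54Tv\omega^{2-q}\le\tfrac12n^{q/2}.$$
The truncated summands are at most $(2R)^q$. The scalar Bernstein inequality and a union bound show that, with probability tending to one,
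$$\max_s\sum_{t\ne s}|\Theta_{st}/\sqrt n|^q\le1.\tag{D.2}$$

A normal series with correlation matrix $C$ has Poincaré constant $\|C\|$ and satisfies $\operatorname{cov}(z_s^2,z_t^2)=2C_{st}^2$. We record the consequence.

> (∗) If $\|B-I\|=o(1)$ and $\max_s\sum_{t\neq s}|B_{st}|^q\le1$, then i.i.d. rows $N(0,B)$ satisfy $H_0$ and Assumptions 2–3 for large $T$, with $\sigma_t^2=B_{tt}$.

*Step 2: the priors.* Any covariance matrix below that fails to be positive definite is replaced by the identity. This happens with probability $o(1)$.

For the null prior, let $\Theta^0$ have diagonal law $N(0,2v)$ and off-diagonal law $\pi_0$. Let the rows of $V$ be i.i.d. $N(0,I+\Theta^0/\sqrt n)$. By (D.1), (D.2) and (∗), this is a null model with probability tending to one.

For the alternative prior, let $W$ be a symmetric matrix of order $\max(n,T)$ with independent entries, $N(0,1)$ above the diagonal and $N(0,2)$ on it. Its law is orthogonally invariant. Let $\Theta^1$ be independent of $W$, with zero diagonal and off-diagonal law $\pi_1$. Put
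$$S=\tfrac12I+\sqrt{v/n}\,W,\qquad V=S_n^{1/2}Z+\bar Z\big(\tfrac12I+\Theta^1/\sqrt n\big)^{1/2}.$$
Since $\|W\|=O_p(\sqrt n)$ and $v\to0$, we have $\|S-\frac12I\|=o_p(1)$.

Write $S_n=O\operatorname{diag}(\lambda_j)O'$. Given $W$ and $\Theta^1$, the rows of $O'V$ are independent and normal, with covariances $(\lambda_j+\frac12)I+\Theta^1/\sqrt n$. By (D.1) and (D.2), Assumptions 2–3 hold with probability tending to one, with $\sigma_t=1$ and $\Gamma=O\operatorname{diag}(\lambda_j+\frac12)^{1/2}$. Here $\Sigma=I+\sqrt{v/n}\,W_n$. Since $\operatorname{tr}W_n^2/n^2\to1$ in probability and $\operatorname{tr}W_n=O_p(\sqrt n)$, we get $u(\Sigma)=v(1+o_p(1))$, as required.

By Lemma D.1, we may replace $S_n^{1/2}Z$ by $ZS_T^{1/2}$ in the mixture. Up to $o(1)$ in total variation, the alternative mixture is therefore a mixture of i.i.d. rows $N(0,I+\Theta^2/\sqrt n)$, where $\Theta^2=\sqrt v\,W_T+\Theta^1$. This matrix has independent entries, with diagonal law $N(0,2v)$ and off-diagonal law $\pi_1*N(0,v)$.

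*Step 3: comparing the mixtures.* Fix any test, and let $F(\Theta)$ be its rejection probability when the rows are i.i.d. $N(0,I+\Theta/\sqrt n)$. We pass from $\Theta^0$ to $\Theta^2$ by changing the law of one off-diagonal entry at a time.

Consider the entry $(s,t)$, and let $\Theta^*$ be the current matrix with that entry set to zero. By (D.1), $B=I+\Theta^*/\sqrt n\succeq\frac12I$ except on an event of probability at most $T^{-4}$. Condition on such a $\Theta^*$, and put
$$f(x)=F(\Theta^*+xH),\qquad H=e_se_t'+e_te_s' .$$

The matrix $B^{-1/2}HB^{-1/2}$ has rank two and norm at most two. After a linear change of variables, the density of the data is thus a product of univariate normal densities. Only $2n$ of them depend on $x$, and their variances have the form $w=1+\gamma x/\sqrt n$ with $|\gamma|\le2$.

Let $x$ be complex with $|x|\le\sqrt n/4$. Then $\operatorname{Re}w\ge1/2$, and
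$$\int\big|(2\pi w)^{-1/2}e^{-y^2/(2w)}\big|\,dy=\Big\{1+\Big(\frac{\operatorname{Im}w}{\operatorname{Re}w}\Big)^2\Big\}^{1/4}\le e^{4|x|^2/n}.$$
So $f$ extends holomorphically to this disc, with $|f(x)|\le e^{8|x|^2}$. Cauchy's estimate at radius $\sqrt d$ bounds its $j$th Taylor coefficient by $e^{8d}d^{-j/2}$.

Let $f_d$ be the Taylor polynomial of degree $d$. For $|x|\le2R=e^{-12}\sqrt d$,
$$|f(x)-f_d(x)|\le e^{8d}\sum_{j>d}e^{-12j}\le e^{-4d}.$$
Under either $\pi_0$ or $\pi_1*N(0,v)$, we have $\|x\|_{2d}\le R+\sqrt{2dv}\le\sqrt d$. Also $0\le f\le1$ on the real line. By Cauchy–Schwarz, for large $T$,
$$E\big[|f-f_d|\,1\{|x|>2R\}\big]\le(d+2)e^{8d}\cdot\sqrt2\,e^{-d^2/2}\le e^{-4d}.$$
By Lemma D.2(a), $f_d$ has the same mean under the two laws. One replacement therefore changes $EF$ by at most $4e^{-4d}+T^{-4}\le5T^{-4}$. Summing over the entries gives $|EF(\Theta^0)-EF(\Theta^2)|\le5T^{-2}$ for every test. ∎

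### Proof of Theorem 4.2

It suffices to give two priors, concentrated up to $o(1)$ on the two hypotheses, whose mixtures have total variation distance $o(1)$.

If $b^2<1/\log T$, then $\rho\le2b^q(\log T)^{q/2-1}$, and Proposition 4.2 supplies the priors.

Otherwise $\rho\le2b^2$ and $n/T=b^2T^{2/q-1}\to\infty$. Apply Proposition 4.1 with $u=b^2/C_1^2$. With probability tending to one, $\|B-I\|\le T^{1/2-1/q}=o(1)$. Hölder's inequality then gives
$$\sum_{t\ne s}|B_{st}|^q\le T^{1-q/2}\|B-I\|^q\le1 .$$
By (∗), the models in (ii) are null models with probability tending to one. The models in (i) satisfy Assumptions 2–3 with $u\ge\rho/(2C_1^2)$. ∎

## Appendix E. Proof of Theorem 4.3

We return to the notation of Appendix A, now with $a=1/T$. Put $\varepsilon=T^{-1}+\sqrt{u(1+u)/T}$. Let $\Pi$ be the orthogonal projection onto the arrays $(c_{|s-t|}+a_s+a_t)_{s\neq t}$, a space of dimension at most $2T$. Then
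$$J+1=\frac{\langle(\hat G-\Pi\hat G)^2\rangle}{(T^{-1}\sum_t\hat N_t)^2}.$$
By stationarity,
$$Ew_{is}w_{it}=Ez_{is}z_{it}-Ez_{is}\zeta_i-Ez_{it}\zeta_i+E\zeta_i^2$$
lies in this space, and so does $\theta$. With $G^\circ=X+Y$ off the diagonal and zero on it,
$$\langle(G-\Pi G)^2\rangle=\langle(G^\circ)^2\rangle-\langle(\Pi G^\circ)^2\rangle .$$

For a fixed symmetric array $C$, the Poincaré inequality gives
$$\operatorname{var}\sum_{s\ne t}C_{st}G_{st}\lesssim\frac1n\sum_sE\Big\|A\sum_{t\neq s}C_{st}w_t\Big\|^2\lesssim(1+u)\|C\|_F^2 .$$
Summing over an orthonormal basis of the range of $\Pi$ yields $E\langle(\Pi G^\circ)^2\rangle\lesssim(1+u)/T\lesssim\varepsilon$.

Lemma A.1(c) gives $E\langle(G^\circ)^2\rangle=1+u+O(\varepsilon)$. Another use of the Poincaré inequality gives
$$\operatorname{var}\langle(G^\circ)^2\rangle\lesssim T^{-4}\sum_{s,t,l}E\Big[G^\circ_{st}G^\circ_{sl}\,\frac{w_t'A^2w_l}n\Big].$$
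Split $w_t'A^2w_l/n$ into three parts.

- Its mean forms a matrix in $(t,l)$ of norm $O(1+u)$. This part contributes $O(T^2(1+u)^2)$ to the sum.
- The part $X_{tl}/\sqrt n$ contributes $O(1/n+u)$ per triple. Indeed, $EX_{st}X_{sl}X_{tl}=O(n^{-1/2})$ by independence of the units, and the terms containing $Y$ are $O(\sqrt u+u)$.
- The centered form of $(A^2-I)/n$ has $L^p$ norm $O(\sqrt{u/n}+u)$. It contributes $O((1+u)(1/n+u))$ per triple.

The variance is therefore $O(\varepsilon^2)$, and $\langle(G-\Pi G)^2\rangle=1+u+O_p(\varepsilon)$. By Lemma A.3 and Cauchy–Schwarz, the same holds with $\hat G$ in place of $G$.

It remains to treat the denominator. The average $T^{-1}\sum_tN_t$ has mean $1+O(1/T)$, and the Poincaré inequality bounds its variance by $O((1+u)/(nT))$. Passing to residuals changes it by $\|M\|_F^2/(nT)=O_p(1/T)$, with $M$ as in Lemma A.3. Since $1+u\le n$, the denominator is $1+O_p(\varepsilon/(1+u))$. Hence $J=u+O_p(\varepsilon)$.

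Finally, $\varepsilon=1/T$ under the null, and $\varepsilon/u\le C^{-1}+C^{-1/2}+T^{-1/2}$ when $u\ge C/T$. This proves the claims about size and power. ∎
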